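# A Short Induction for Data-Distributed Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How much analysis does it take to bound the regret of $N$ online learners who pool their updates? We give a short, self-contained proof of the main theorem of Ouyang and Gray (2011), the regret bound for Distributed Online Mirror Descent. The proof is one induction and uses neither an auxiliary lemma nor summation by parts. It gives the same constants and allows any nonincreasing learning rates. The theorem is stated with three conventions that the original proof uses tacitly, and examples show that none can be dropped. We also show that the two weighted majority theorems of the same paper are false as printed, and prove corrected versions.

## 1. Introduction

Suppose that $N$ agents read separate data streams and combine their parameters after every round. How well does the group predict? Ouyang and Gray (2011), cited below as OG, study this question for expert advice and for general convex losses. We take their result for convex losses, Theorem 4.3, as the main theorem. It bounds the average regret in terms of the *summed* subgradients, so it improves when the agents' subgradients are not aligned.

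The usual proof of such a bound has two stages. A lemma on the proximal step first gives an inequality for one round. These inequalities are then divided by their learning rates and added. Because the rates vary, the sum does not telescope, so it must be rearranged by parts and estimated term by term.

This paper removes the second stage. We multiply the accumulated regret by the *current* learning rate and maintain the invariant

$$\text{learning rate}\times\text{excess regret}+\text{divergence to the comparator}\le D .$$

If the excess is positive, lowering the rate only helps. If it is not, the invariant follows from the hypothesis on $D$. The complete argument is in Section 4 and does not depend on Section 3.

### 1.1 Related Work

Mirror descent is due to Nemirovski and Yudin (1983), and its proximal form to Beck and Teboulle (2003). On a complete graph, the distributed algorithm is mirror descent on averaged subgradients, as in Dekel et al. (2012). The shortest earlier proof we know is therefore the single-agent one. It combines the three-point identity of Chen and Teboulle (1993) with the summation by parts used by Zinkevich (2003). See Orabona (2019, Chapter 6), or Ma and Chen (2026, Appendix A.1.1) for a recent instance.

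Our one-round inequality is the classical one. The tangent-plane argument we give for it is a geometric phrasing of the three-point property of Chen and Teboulle, and we claim no novelty there.

Bansal and Gupta (2017) analyze mirror descent with a constant rate, using the divergence divided by the rate as a potential. Fang et al. (2020) recover telescoping for varying rates by changing the algorithm. The idea of carrying an induction hypothesis across a drop in the rate is known for exponential weights, where it uses Jensen's inequality (Kalnishkan and Vyugin, 2008; Adamskiy et al., 2017). Our sign test plays that role for mirror descent, and can also be viewed as an inductive proof of Abel's inequality. We have not seen it used for this theorem.

Section 3 combines the argument of Littlestone and Warmuth (1994) with the Hölder step that Adamskiy et al. use for predicting packs of outcomes.

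## 2. Setup and Conventions

Agents $\mathcal A_1,\dots,\mathcal A_N$ communicate over a complete graph. In each round $t=1,\dots,T$, every agent predicts on its own example, observes its loss, and forms new parameters from the information of all $N$ agents. Logarithms are natural.

The proof of OG's Theorem 4.3 uses three conventions that its statement leaves out. We adopt them explicitly.

- **(C1)** The agents start from the same point. OG use this when they take all agents' parameters to be equal in every round.
- **(C2)** All individual regrets are measured against one comparator, which OG call $\mathbf w^*$.
- **(C3)** The bound $D$ on divergences between parameter vectors also covers the comparator. OG use this in their last step.

Section 5.2 shows that the theorem is false if any one of these is omitted.

## 3. Distributed Weighted Majority

There are $P$ shared experts, each with initial weight $1$, and a penalty $\alpha\in(0,1)$. Each agent predicts a binary label by weighted majority.

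> **Algorithm 1 (DWM; OG).** In each round, let $c_{ip}=\alpha$ if expert $p$ errs on the example of $\mathcal A_i$, and $c_{ip}=1$ otherwise. Multiply the weight of $p$ by $\prod_i c_{ip}^{1/N}$ (**DWM-I**) or by $\frac1N\sum_i c_{ip}$ (**DWM-A**).

Let $M_i$ count the mistakes of $\mathcal A_i$. Let $m_p^t$ count the mistakes of expert $p$ in round $t$ over all agents, and put $m_*=\min_p\sum_t m_p^t$. OG's Theorems 3.1 and 3.2 claim bounds on $\max_i M_i$, which Section 5.1 refutes. The following bounds hold for the mean $\bar M=\frac1N\sum_iM_i$.

**Theorem 3.1.** *DWM-I satisfies*

$$\bar M\le\frac{\frac{m_*}{N}\log\frac1\alpha+\log P}{\log\frac{2}{1+\alpha}},\tag{1}$$

*and DWM-A satisfies, for every expert $p$,*

$$\bar M\le\frac{2}{1-\alpha}\Big(\sum_t\frac{(1-\alpha)m_p^t}{N-(1-\alpha)m_p^t}+\log P\Big).\tag{2}$$

*Proof.* Fix a round and let $q_p$ be the normalized weights at its start. Put $b_i=\frac{1+\alpha}2$ if $\mathcal A_i$ errs, and $b_i=1$ otherwise. A mistaken majority holds at least half the weight, so $\sum_pq_pc_{ip}\le b_i$ for every $i$.

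For DWM-I, the AM–GM inequality gives

$$\sum_pq_p\prod_i\Big(\frac{c_{ip}}{b_i}\Big)^{1/N}\le\frac1N\sum_i\sum_p\frac{q_pc_{ip}}{b_i}\le1 .$$

The round therefore multiplies the total weight by at most $\prod_ib_i^{1/N}$. Comparing the best expert's final weight with the total yields $\alpha^{m_*/N}\le P\big(\frac{1+\alpha}{2}\big)^{\bar M}$, which is (1).

For DWM-A, the round multiplies the total weight by at most $\frac1N\sum_ib_i\le\exp\big(\frac1N\sum_i(b_i-1)\big)$. With $x_t=(1-\alpha)m_p^t/N$, the same comparison for expert $p$ yields $\prod_t(1-x_t)\le Pe^{-(1-\alpha)\bar M/2}$. Now use $-\log(1-x)\le x/(1-x)$. ∎

Multiplying (1) by $N$ gives exactly OG's bound (3) on the total number of mistakes. Their argument for the parallel speedup of DWM-I rests on that bound, so it is unaffected.

## 4. Distributed Online Mirror Descent

Let $\mathcal W$ be a convex set and $\|\cdot\|$ a norm with dual $\|\cdot\|_*$. Let $\omega$ be differentiable and $a$-strongly convex, so that its Bregman divergence satisfies

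$$\psi(\mathbf z,\mathbf v):=\omega(\mathbf z)-\omega(\mathbf v)-\langle\nabla\omega(\mathbf v),\mathbf z-\mathbf v\rangle\ge\tfrac a2\|\mathbf z-\mathbf v\|^2 .$$

> **Algorithm 2 (DOMD; OG).** In round $t$, agent $\mathcal A_i$ plays $\mathbf w_i^t$, receives a convex loss $f_i^t$ with subgradient $\mathbf g_i^t$ at $\mathbf w_i^t$, and moves to
> $$\mathbf w_i^{t+1}=\arg\min_{\mathbf z\in\mathcal W}\sum_{j=1}^N\big[\eta_t\langle\mathbf g_j^t,\mathbf z-\mathbf w_j^t\rangle+\psi(\mathbf z,\mathbf w_j^t)\big].$$

The agents start together and minimize the same strictly convex function, so they share one iterate $\mathbf w^t$. Writing $\mathbf g^t=\frac1N\sum_j\mathbf g_j^t$, the point $\mathbf w^{t+1}$ minimizes over $\mathcal W$ the function

$$F_t(\mathbf z)=\eta_t\langle\mathbf g^t,\mathbf z-\mathbf w^t\rangle+\psi(\mathbf z,\mathbf w^t).$$

**Definition 4.1.** The individual regret of $\mathcal A_i$ against $\mathbf u\in\mathcal W$ is $R_i(T)=\sum_{t=1}^T\big[f_i^t(\mathbf w^t)-f_i^t(\mathbf u)\big]$.

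**Theorem 4.2.** *Let $\eta_1\ge\dots\ge\eta_T>0$, and let $\mathbf u\in\mathcal W$ satisfy $\psi(\mathbf u,\mathbf w^t)\le D$ for all $t\le T$. Then*

$$\frac1N\sum_{i=1}^NR_i(T)\le\frac D{\eta_T}+\frac1{2aN^2}\sum_{t=1}^T\eta_t\Big\|\sum_{j=1}^N\mathbf g_j^t\Big\|_*^2.\tag{3}$$

*The case $\eta_t=1/\sqrt t$, $\mathbf u=\mathbf w^*$ is OG's Theorem 4.3.*

*Proof.* Define the excess regret by $E_0=0$ and

$$E_t=E_{t-1}+\langle\mathbf g^t,\mathbf w^t-\mathbf u\rangle-\frac{\eta_t}{2a}\|\mathbf g^t\|_*^2 .$$

By the subgradient inequality, (3) follows from $\eta_TE_T\le D$. Since $\psi\ge0$, it suffices to prove by induction, for $1\le t\le T$, that

$$\eta_tE_t+\psi(\mathbf u,\mathbf w^{t+1})\le D.\tag{4}$$

The function $F_t(\mathbf z)-\psi(\mathbf z,\mathbf w^{t+1})$ is affine, because $\omega(\mathbf z)$ cancels. It has the same value and gradient as $F_t$ at the minimizer $\mathbf w^{t+1}$, so it does not decrease from there toward $\mathbf u$. With $r=\|\mathbf w^{t+1}-\mathbf w^t\|$, this gives

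$$F_t(\mathbf u)-\psi(\mathbf u,\mathbf w^{t+1})\ \ge\ F_t(\mathbf w^{t+1})\ \ge\ \tfrac a2r^2-\eta_t\|\mathbf g^t\|_*\,r\ \ge\ -\frac{\eta_t^2}{2a}\|\mathbf g^t\|_*^2,$$

that is,

$$\eta_tE_t+\psi(\mathbf u,\mathbf w^{t+1})\le\eta_tE_{t-1}+\psi(\mathbf u,\mathbf w^t).$$

If $E_{t-1}\le0$, as it is for $t=1$, the right side is at most $D$ by hypothesis. Otherwise it is at most $D$ by $\eta_t\le\eta_{t-1}$ and (4) for $t-1$. ∎

For comparison, write $d_t=\psi(\mathbf u,\mathbf w^t)$. After its one-round lemma, the standard proof establishes

$$\sum_{t=1}^T\frac{d_t-d_{t+1}}{\eta_t}=\frac{d_1}{\eta_1}-\frac{d_{T+1}}{\eta_T}+\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)d_t .$$

It then checks the signs of the coefficients, bounds each of $d_1,\dots,d_T$ by $D$, and telescopes the resulting sum. The sign test on $E_{t-1}$ replaces all of these steps.

The induction also needs less from the hypotheses. Let $s\le T$ be the last round with $E_{s-1}\le0$. Starting the induction at $s$ proves (3) with $D$ replaced by the single divergence $\psi(\mathbf u,\mathbf w^s)$, and the rates need to be nonincreasing only from round $s$ on.

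To see what distribution gains, take $\eta_t=1/\sqrt t$ and suppose $\|\mathbf g_j^t\|_*\le G$. At worst, (3) is $(D+G^2/a)\sqrt T$. If the norm is Euclidean and each round's subgradients are pairwise orthogonal, it improves to $\big(D+G^2/(aN)\big)\sqrt T$.

## 5. Study of Counterexamples

The following instances explain where our statements differ from the printed ones.

### 5.1 Distributed Weighted Majority

OG bound $\max_iM_i$ by the right side of (1) for DWM-I. For DWM-A they use the right side of (2) for the best expert, with the smaller factor $1/\log\frac2{1+\alpha}$ in place of $\frac2{1-\alpha}$.

We apply the folklore adversary for deterministic prediction to one agent. Take $N=4$, $P=2$ and $\alpha=\frac12$. On the examples of $\mathcal A_2,\mathcal A_3,\mathcal A_4$, both experts are correct. On the examples of $\mathcal A_1$, the experts disagree and the label is the opposite of the agent's prediction. Then $M_1=T$ and $\bar M=T/4$, while $m_*\le T/2$ and $m_p^t\in\{0,1\}$.

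The claimed bounds are at most

$$\frac{(T/8+1)\log2}{\log(4/3)}<0.302\,T+2.41\qquad\text{and}\qquad\frac{T/14+\log2}{\log(4/3)}<0.249\,T+2.41 .$$

Both are smaller than $M_1$ for large $T$. The second is eventually smaller than $\bar M$ too, so the constant for DWM-A must change even after passing to the mean.

### 5.2 Distributed Online Mirror Descent

Take $N=2$, $\mathcal W=[-1,1]$, $\omega(z)=z^2/2$ and $\eta_t=1/\sqrt t$. Then $a=1$, and $D=2$ bounds every divergence on $\mathcal W$.

- **Without (C1).** Let $T=1$, start the agents at $1$ and $-1$, and give both the loss $3|z|$. The subgradients cancel, so the bound is $2$. The average regret against $0$ is $3$.
- **Without (C2).** Start at $0$, and give the agents the losses $z$ and $-z$ in every round. They never move, and the bound is $2\sqrt T$. Each has regret $T$ against its own best point.
- **Without (C3).** Let $T=1$, start at $0$, and give both agents the loss $z$. All divergences between agents vanish, so the printed definition gives $D=0$ and the bound $\frac12$. The regret against $-1$ is $1$.

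## 6. Conclusions and Future Work

The DOMD regret bound follows, with its original constants, from the single invariant (4). The one-round estimate is classical, and the simplification lies in how the rounds are combined. The weighted majority bounds fail for the worst agent but hold for the average agent, with the original constants for DWM-I and a larger constant for DWM-A.

It would be useful to know whether a similar invariant survives delayed or asynchronous communication, where the agents no longer share an iterate.

## References

- Adamskiy, D., Bellotti, T., Dzhamtyrova, R., and Kalnishkan, Y. Aggregating algorithm for prediction of packs. arXiv:1710.08114, 2017.
- Bansal, N. and Gupta, A. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.
- Beck, A. and Teboulle, M. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31, 2003.
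- Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3, 1993.
- Dekel, O., Gilad-Bachrach, R., Shamir, O., and Xiao, L. Optimal distributed online prediction using mini-batches. *JMLR* 13, 2012.
- Fang, H., Harvey, N. J. A., Portella, V. S., and Friedlander, M. P. Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585, 2020.
- Kalnishkan, Y. and Vyugin, M. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences* 74, 2008.
- Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation* 108, 1994.
- Ma, J. and Chen, Y. WSqD: A horizon-free learning rate schedule for large model training. arXiv:2607.10959, 2026.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
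- Orabona, F. A modern introduction to online learning. arXiv:1912.13213, 2019.
- Ouyang, H. and Gray, A. Data-distributed weighted majority and online mirror descent. arXiv:1105.2274, 2011.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
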